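\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\two}{\mathbf{2}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Sound Finite-Valued Explicit Knowledge Is coNP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit knowledge can be modeled syntactically, by giving an agent a
deductive system, or semantically, by giving the connectives nonclassical
truth tables. We prove a lower bound for every finite-valued model of the
second kind. Fix arbitrary finite deterministic tables for the usual
connectives, subject to no laws. Every classically sound inference relation
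that accepts the classical equivalences holding in these tables is coNP-hard
on unrestricted formulas. The proof also shows that checking identities,
without constants, is coNP-complete in every finite algebra whose
polynomials can simulate conjunction and disjunction. This covers all
nonsolvable finite algebras in congruence modular varieties. With two
knowledge operators interpreted over partitions, and formulas represented
with shared subformulas, the lower bound becomes PSPACE-hardness. With
quantifiers that absorb their instances, it becomes undecidability. If
$\mathrm{P}\ne\mathrm{NP}$, the propositional bound fails when we require
only that each finite vocabulary have finitely many meanings.
\end{abstract}

\section{Introduction}

An agent modeled by classical possible worlds knows everything that follows
from what he knows. One purpose of a theory of explicit knowledge is to
replace this agent by one whose conclusions can be computed efficiently.
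Two approaches have been especially influential.

The first is syntactic. The agent has a set of deduction rules and
explicitly knows what he can derive [Konolige 1986]. Pucella [2006]
develops this idea within the framework of algorithmic knowledge [Halpern,
Moses, and Vardi 1994], and identifies the local deductive systems of
McAllester [1993] as a source of polynomial-time agents. Such an agent may
be very sensitive to the way a fact is written. As Pucella observes, even
the choice of which connectives are abbreviations affects which formulas
the agent can tell apart.

The second approach is semantic. Explicit knowledge depends only on the
meaning of a formula, but meanings are made finer than classical truth
conditions, usually by adding truth values. The best-known instance is
Levesque's [1984] logic of explicit belief, which rests on the four values
of Belnap [1977]; Fagin, Halpern, and Vardi [1995] develop a related model.
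Levesque's entailment can be decided in polynomial time for formulas in
conjunctive normal form, but it is coNP-complete in general. Cadoli and
Schaerf [1996] chart the complexity of several such logics. In the other
direction, D'Agostino [2015] studies a tractable weakening of classical
logic and shows that it has no finite deterministic truth tables.

These results concern particular tables and particular logics. They leave
open the possibility that some better choice of tables, perhaps with a
great many values, yields an agent who is sound, efficient, and insensitive
to syntax. In this paper, we show that there is no such choice unless
$\mathrm{P}=\mathrm{NP}$.

Section~\ref{s:semantics} gives the definitions. In
Section~\ref{s:feasible}, we state the main theorem: for any finite
deterministic tables, every classically sound inference relation that
accepts the classical equivalences holding in the tables is coNP-hard.
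Conjunction need not be commutative, associative, or idempotent, and the
agent need not accept modus ponens or any other familiar rule. It follows
that, if $\mathrm{P}\ne\mathrm{NP}$, then for every $q$ a sound
polynomial-time deductive system distinguishes two formulas that no
$q$-valued tables distinguish. Some sensitivity to syntax is therefore
unavoidable in feasible deductive algorithmic knowledge. We also show that,
if $\mathrm{P}\ne\mathrm{NP}$, the theorem does not extend to all locally
finite semantics.

A system of finite truth tables is a finite algebra, and in
Section~\ref{s:algebras} we turn to the problem of checking identities in
such an algebra. Bloniarz, Hunt, and Rosenkrantz [1984] gave early
sufficient conditions for hardness. The problem is known to be
coNP-complete for nontrivial finite lattices [Hunt, Rosenkrantz, and
Bloniarz 1987], nonnilpotent rings [Burris and Lawrence 1993], nonsolvable
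groups [Horv\'ath et al.\ 2007], and semigroups with a nonsolvable subgroup
[Almeida, Volkov, and Goldberg 2009]. When every element is available as a
constant, hardness is known for all finite algebras with a prime quotient
of Boolean or lattice type [Idziak and Krzaczkowski 2018; Idziak,
Kawa{\l}ek, and Krzaczkowski 2025]. We prove hardness without constants,
assuming only that conjunction and disjunction can be simulated somewhere
in the algebra. The results just listed for lattices, rings, groups,
semigroups, and algebras with constants are special cases.

In Section~\ref{s:multi}, we consider nested knowledge. For two agents
whose knowledge is interpreted over partitions, the lower bound becomes
PSPACE-hardness, provided that repeated subformulas are counted once. In
Section~\ref{s:fo}, we prove undecidability in the first-order case,
provided that the quantifiers absorb their instances. All of our bounds are
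worst-case bounds on unrestricted formulas, so they are compatible with
efficient algorithms for normal forms. The longer proofs appear in the
appendices.

\section{Finite Semantics}\label{s:semantics}

Fix a finite set $\Omega$ of connectives, each with an arity. Formulas are
built with these connectives from countably many primitive propositions.
Except in Section~\ref{s:multi}, the size $|\phi|$ of a formula is its
number of symbols.

A \emph{finite semantics}, or \emph{finite algebra}, for $\Omega$ is a
finite nonempty set $A$ with an operation $A^r\to A$ for each connective of
arity $r$. A \emph{valuation} maps primitive propositions to $A$, and
extends to formulas through these operations. We write $\phi\equiv_A\psi$
if every valuation gives $\phi$ and $\psi$ the same value. Operations in a
product $A\times B$ act coordinatewise, so two formulas are equivalent in
$A\times B$ exactly when they are equivalent in both factors.

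When the connectives are Boolean, $\two$ denotes their classical semantics
on $\{0,1\}$, and $\models$ denotes classical entailment. We describe an
agent by a binary relation $\Vdash$ on formulas, where $\phi\Vdash\psi$
says that the agent explicitly knows $\psi$ once he is given $\phi$. We say
that
\begin{itemize}
\item $\Vdash$ is \emph{sound} if $\phi\Vdash\psi$ implies
$\phi\models\psi$;
\item $\Vdash$ \emph{respects} $A$ if $\phi\Vdash\psi$ whenever
$\phi\equiv_A\psi$ and $\phi\equiv_\two\psi$.
\end{itemize}
The second requirement is weak. It holds if the agent knows what he is
given, and if whether he knows a formula depends only on its meaning in
$A$. We do not require $\Vdash$ to be transitive or closed under
substitution.

\begin{example}\label{x:entailment}
Let $R$ be a reflexive relation on $A$, and put $\phi\Vdash\psi$ if
$(v(\phi),v(\psi))\in R$ for every valuation $v$. We call this a
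\emph{finite-valued entailment}. It respects $A$ and belongs to coNP.
Preservation of designated values is of this form, and so is entailment
defined by an order on the values.
\end{example}

\begin{example}\label{x:belnap}
In Levesque's logic, explicit belief in $\phi$ implies explicit belief in
$\psi$ exactly when $\phi$ entails $\psi$ in Belnap's four-valued logic.
This entailment is sound. A formula $\gamma$ in $x_1,\dots,x_n$ is
classically unsatisfiable if and only if
\[
 \gamma\land\bigwedge_i(x_i\lor\neg x_i)\ \Vdash\
 \bigvee_i(x_i\land\neg x_i).
\]
The premise disposes of the value ``neither'', and the conclusion disposes
of the value ``both''. This proof of hardness depends on knowing what the
extra values do. In arbitrary tables they may record the length of a
formula modulo $7$, the value of its leftmost proposition, or the state of
any finite automaton that reads it from the leaves up.
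\end{example}

\begin{example}\label{x:deductive}
In Pucella's framework, primitive propositions are ground terms over a
signature $\Sigma$, and each formula $\phi$ is represented by a term
$\phi^T$. We assume that $\Sigma$ has a constant and a symbol of positive
arity, so that there are infinitely many primitive propositions, the $i$th
having size $O(i)$. Given a deductive system $D$, the formula $X\phi$ holds
at a state if $D$ derives $\phi^T$ from the observations there. The class
$\cM_{D\subseteq}$ consists of the structures whose deductive system
contains $D$. On formulas built from $\neg$ and $\land$, define
$\phi\Vdash_D\psi$ by $\{\phi^T\}\vdash_D\psi^T$. If $D$ is finite and
local, then $\Vdash_D$ can be decided in polynomial time [McAllester 1993].
\end{example}

\section{Feasible Explicit Knowledge}\label{s:feasible}

Call a set of Boolean connectives \emph{degenerate} if its nonconstant
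members are all conjunctions of some of their arguments, are all
disjunctions of some of their arguments, or are all affine over the
two-element field. The sets $\{\neg,\land\}$, $\{\land,\lor\}$, and
$\{\Rightarrow\}$ are not degenerate. We write CNF for a classical formula
in conjunctive normal form.

\begin{theorem}\label{t:main}
Let $\Omega$ be a finite nondegenerate set of Boolean connectives, and let
$A$ be any finite semantics for $\Omega$. There is a polynomial-time
algorithm that maps each CNF $\gamma$ to formulas $\phi_0,\phi_1$ over
$\Omega$ such that
\begin{enumerate}
\item if $\gamma$ is unsatisfiable, then $\phi_0\equiv_A\phi_1$ and
$\phi_0\equiv_\two\phi_1$;
\item if $\gamma$ is satisfiable, then some classical valuation makes
$\phi_0$ false and $\phi_1$ true.
\end{enumerate}
Hence every sound relation that respects $A$ is coNP-hard.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:feasible}.
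\end{proof}

The proof does not try to force the propositions to take classical values.
It represents a bit by a \emph{pair} of formulas, and asks only whether
their values differ. We show that every finite algebra allows two such
pairs to be combined into one whose values differ only if both of the
original pairs differ. This step uses the minimal-set argument of Hobby and
McKenzie [1988], applied to a free algebra so that its constants become
formulas. We then express satisfiability by a positive combination of
disequalities, in a way that gains nothing from the extra values.

Adding truth values thus helps for no set of connectives that needs help.

\begin{corollary}\label{c:dichotomy}
Let $\Omega$ be a finite set of Boolean connectives. If $\Omega$ is
degenerate, classical entailment between two formulas over $\Omega$ is in
P. Otherwise, every sound finite-valued entailment over $\Omega$ is
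coNP-complete.
\end{corollary}
\begin{proof}
In the degenerate case, a formula can be reduced in polynomial time to a
constant or to a conjunction, disjunction, or affine sum of propositions,
and entailment can be read from these forms. The other case follows from
Theorem~\ref{t:main} and Example~\ref{x:entailment}.
\end{proof}

For classical entailment itself, this classification is due to Beyersdorff
et al.\ [2009]. We next apply the theorem to deductive algorithmic
knowledge. Pucella's upper bounds for a fixed deductive system assume that
it is local or decidable in NP, and the corollary addresses both cases.

\begin{corollary}\label{c:deductive}
Let $D$ be a deductive system such that $\Vdash_D$ is sound. Suppose either
that $\vdash_D$ is in P and $\mathrm{P}\ne\mathrm{NP}$, or that $\vdash_D$
is in NP and $\mathrm{NP}\ne\mathrm{coNP}$. Then for every $q\ge2$ there
are propositional formulas $\phi,\psi$, equivalent in every semantics with
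at most $q$ values, such that $X\phi\land\neg X\psi$ is satisfiable in
$\cM_{D\subseteq}$.
\end{corollary}
\begin{proof}
Let $A$ be the product of all semantics with at most $q$ values, one of
each isomorphism type. By Theorem~\ref{t:main} and our assumptions,
$\Vdash_D$ does not respect $A$. Choose $\phi\equiv_A\psi$ with
$\{\phi^T\}\not\vdash_D\psi^T$. Add $\phi^T$ to $D$ as a rule without
premises, and take a state with no observations.
\end{proof}

Both finiteness and determinism of the tables matter. Over
$\{\land,\lor\}$, the order of the free lattice is sound and is decidable
in polynomial time [Whitman 1941; Hunt, Rosenkrantz, and Bloniarz 1987].
The tractable logic of D'Agostino [2015] has finite nondeterministic
tables.

One might still expect hardness whenever there are only finitely many
things to say about finitely many propositions. Call an equivalence
relation on formulas \emph{locally finite} if it is closed under
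substitution and under replacement of equivalent subformulas, and has
finitely many classes over each finite set of primitive propositions. Every
$\equiv_A$ with $A$ finite has this property, but the property is not
enough.

\begin{theorem}\label{t:local}
If $\mathrm{P}\ne\mathrm{NP}$, there is a decidable, sound, locally finite
equivalence relation on formulas over $\{\neg,\land,\lor\}$ that is not
coNP-hard under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:feasible}.
\end{proof}

We do not claim that this relation is decidable in polynomial time.

\section{Identities of Finite Algebras}\label{s:algebras}

In this section, the symbols in $\Omega$ need not have a Boolean meaning.
\emph{Identity checking} in $A$ is the problem of deciding whether
$\phi\equiv_A\psi$. The formulas use only the symbols in $\Omega$; no names
for elements of $A$ are supplied.

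A \emph{polynomial} of an algebra $B$ is an operation obtained from a
formula by fixing the values of some of its propositions. A
\emph{polynomial map} is a tuple of polynomials. We say that $B$
\emph{simulates conjunction and disjunction} if there are $k\ge1$, disjoint
nonempty sets $B_0,B_1\subseteq B^k$, and polynomial maps
$m,j:B^k\times B^k\to B^k$ such that
\[
 m(B_a\times B_b)\subseteq B_{a\land b},\qquad
 j(B_a\times B_b)\subseteq B_{a\lor b}\qquad(a,b\in\{0,1\}).
\]
Nothing is assumed about other arguments, or about other values of the
constants in $m$ and $j$.

\begin{theorem}\label{t:algebra}
Let $A$ and $B$ be finite algebras for the same finite $\Omega$, and
suppose that $B$ simulates conjunction and disjunction. There is a
polynomial-time algorithm that maps each CNF to an identity, which holds in
$A$ if the CNF is unsatisfiable and fails in $B$ if it is satisfiable. In
particular, if $B=A$, or more generally if $B$ lies in the variety
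generated by $A$, then identity checking in $A$ is coNP-complete.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:algebras}.
\end{proof}

The next statement uses the terminology of tame congruence theory, in which
types $\mathbf3$ and $\mathbf4$ are the Boolean and lattice types.

\begin{corollary}\label{c:types}
Identity checking in a finite algebra $A$ with finitely many operations is
coNP-complete in each of the following cases:
\begin{enumerate}
\item some finite algebra in the variety generated by $A$ has a prime
quotient of type $\mathbf3$ or $\mathbf4$;
\item $A$ is nonsolvable and generates a congruence modular variety;
\item $|A|>1$ and $A$ generates a congruence distributive variety.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the following facts from Hobby and McKenzie [1988, Chapters 4, 7,
and 8]. A prime quotient of type $\mathbf3$ or $\mathbf4$ has a two-element
trace on which two polynomials act as lattice operations. This gives (1),
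with $k=1$. A finite algebra is solvable exactly when all its prime
quotients have type $\mathbf1$ or $\mathbf2$. Congruence modular varieties
omit types $\mathbf1$ and $\mathbf5$, and congruence distributive varieties
also omit type $\mathbf2$. So (2) and (3) follow from (1).
\end{proof}

\begin{example}
Nonsolvable finite groups, loops, and Lie rings fall under (2), and
nontrivial finite lattices with arbitrary additional operations fall under
(3). A nonnilpotent finite ring has an idempotent $e\ne0$, and $xy$ and
$x+y-xy$ are lattice operations on $\{0,e\}$. In a finite group the inverse
is a positive power, so a simulation in a nonsolvable subgroup of a finite
semigroup is also a simulation in the semigroup.
\end{example}

\section{Reasoning about Multiple Agents}\label{s:multi}

With two agents, classical reasoning about knowledge is PSPACE-complete
[Halpern and Moses 1992]. Extra truth values might at least be expected to
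remove the additional cost of nested knowledge. We show that they do not,
when repeated subformulas are counted once.

Consider formulas built from $\land$, $\lor$, $K_1$, and $K_2$, and let $A$
be a finite semantics for $\{\land,\lor\}$. An \emph{$A$-structure}
consists of a set of states, a valuation into $A$ at each state, an
equivalence relation $\sim_i$ for each agent, and a function
$k_{i,C}:A^C\to A$ for each class $C$ of $\sim_i$. The connectives are
evaluated state by state. At every state of $C$, the value of $K_i\phi$ is
obtained by applying $k_{i,C}$ to the family of values of $\phi$ on $C$.

A \emph{classical structure} is a $\two$-structure in which every $k_{i,C}$
is the minimum. In general, $k_{i,C}$ is arbitrary. It may be a meet in a
lattice of truth values, as in Fitting [1991], or a weighted vote, and it
may vary from class to class.

In this section, formulas are represented as directed acyclic graphs. A
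relation $\Vdash$ is \emph{sound} if $\phi\Vdash\psi$ implies that $\psi$
is true at every state of a classical structure at which $\phi$ is true. It
\emph{respects} $A$ if $\phi\Vdash\psi$ whenever $\phi$ and $\psi$ have
equal values at all states of all $A$-structures and all classical
structures.

\begin{theorem}\label{t:multi}
For every finite semantics $A$, every sound relation on two-agent formulas
that respects $A$ is PSPACE-hard, when formulas are represented as directed
acyclic graphs.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:multi}.
\end{proof}

The classical proof carries a truth assignment from state to state using
the fact that $K_i$ is a universal quantifier. That fact is unavailable
here. We use only that $K_i\phi$ has the same value throughout a class, so
that the formulas $K_ix$ act as memory shared by its states.

\section{First-Order Reasoning}\label{s:fo}

In the first-order case, one asks for decidability instead of polynomial
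time. Four-valued entailment with the usual quantifiers is undecidable,
which led Patel-Schneider [1990] to change the interpretation of the
quantifiers. The next theorem shows that changing only the finite set of
values and its tables could not have sufficed, as long as quantifiers
behave like long conjunctions and disjunctions.

Consider relational formulas without equality, built from $\land$, $\lor$,
$\forall$, and $\exists$. A \emph{finite first-order semantics} is a finite
semantics $A$ for $\{\land,\lor\}$ together with maps $Q_\forall$ and
$Q_\exists$ from nonempty subsets of $A$ to $A$. An interpretation has a
nonempty domain and assigns an $A$-valued function to each relation symbol.
The value of $\forall y\,\phi$ is $Q_\forall(Y)$, where $Y$ is the set of
values taken by $\phi$ as $y$ varies, and similarly for $\exists$. The
quantifiers \emph{absorb their instances} if
\[
 Q_\forall(Y)\land a=Q_\forall(Y)\quad\text{and}\quad
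 Q_\exists(Y)\lor a=Q_\exists(Y)\qquad\text{for all }a\in Y.
\]
This holds whenever $\land$ and $\lor$ are semilattice operations and the
quantifiers iterate them. No law connecting the two operations is needed.

A relation on sentences is \emph{sound} if it is contained in classical
entailment. It \emph{respects} $A$ if it contains every classically
equivalent pair of sentences that have equal values in all interpretations
over $A$.

\begin{theorem}\label{t:fo}
Let $A$ be a finite first-order semantics whose quantifiers absorb their
instances. Every sound relation on sentences that respects $A$ is
undecidable.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:fo}.
\end{proof}

\section{Conclusion}

We have shown that a sound agent whose explicit knowledge is governed by
finite deterministic truth tables must solve a coNP-hard problem, whatever
the tables are. Unless $\mathrm{P}=\mathrm{NP}$, a sound and feasible model
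of explicit knowledge must therefore restrict its formulas, or draw
distinctions that no such tables draw. Normal forms do the former.
Polynomial-time deductive systems and the free lattice do the latter.

Three questions remain. We do not know whether a sound locally finite
equivalence over $\{\neg,\land,\lor\}$ can be decidable in polynomial time.
We do not know for which fixed interpretations of $K_i$ the PSPACE bound
holds when formulas are written without sharing. Finally, we do not know
whether Theorem~\ref{t:fo} holds without absorption. A counterexample would
be a sound, decidable, finite-valued first-order logic.

\appendix

\section{Proofs for Section~\ref{s:feasible}}\label{a:feasible}

Until Lemma~\ref{l:transfer}, the connectives are $\land$ and $\lor$, and
$A$ is an arbitrary finite algebra for them. We assume throughout that a
CNF has at least one clause and no empty clause.

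The first lemma is a special case of the description of minimal sets by
Hobby and McKenzie [1988, Chapter 4]. We include a direct proof.

\begin{lemma}\label{l:retract}
Let $R$ be a finite algebra and $h:R\to\two$ a surjective homomorphism.
There are $r_0,r_1\in R$ with $h(r_b)=b$, and a unary polynomial $e$ of
$R$, such that $e(x)=r_{h(x)}$ for all $x\in R$.
\end{lemma}
\begin{proof}
Call a unary polynomial $p$ \emph{faithful} if $h\circ p=h$. The identity
is faithful. Choose a faithful $e$ whose range $U$ has minimum size. Any
faithful $p$ with range contained in $U$ permutes $U$, because $p\circ e$
is faithful and has range $p(U)\subseteq U$. The sets
$U_b=U\cap h^{-1}(b)$ are nonempty, and it suffices to show that each has
one element.

Define polynomials $m_0(x,y)=y$ and $m_{i+1}(x,y)=e(x\land m_i(x,y))$. For
$i\ge1$, the range of $m_i$ lies in $U$, and
$h(m_i(x,y))=h(x)\land h(y)$. Let $N=|U|!$. If $u\in U_1$, then
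$y\mapsto m_1(u,y)$ is faithful, so it permutes $U$. Its $N$th power is the
identity on $U$, that is,
\[
 m_N(u,y)=y\qquad(u\in U_1,\ y\in U).
\]
Now fix $y\in U_1$. The polynomial $x\mapsto m_N(x,y)$ is faithful, and
hence injective on $U$. By the displayed equation it is constant on $U_1$.
Thus $|U_1|=1$. Exchanging $\land$ with $\lor$ and $1$ with $0$ gives
$|U_0|=1$.
\end{proof}

\begin{lemma}\label{l:merge}
There are formulas $M_0,M_1$ in the propositions $u_0,u_1,w_0,w_1$ such
that
\begin{enumerate}
\item a valuation $v$ into $A$ has $v(M_0)=v(M_1)$ whenever
$v(u_0)=v(u_1)$ or $v(w_0)=v(w_1)$;
\item the classical valuation $\eta$ with $\eta(u_b)=\eta(w_b)=b$ has
$\eta(M_b)=b$, for $b=0,1$.
\end{enumerate}
\end{lemma}
\begin{proof}
On formulas in these four propositions, put $\alpha\simeq\beta$ if
$\alpha\equiv_A\beta$ and $\eta(\alpha)=\eta(\beta)$. This is a congruence
with finitely many classes. Let $R$ be the quotient algebra. The valuation
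$\eta$ induces a surjective homomorphism $R\to\two$. Take $e,r_0,r_1$ from
Lemma~\ref{l:retract}, and let $M_b$ be a formula in the class $r_b$. This
gives (2).

Replace each constant in an expression for $e$ by a formula in its class.
We obtain a formula $E(y)$ in $y,u_0,u_1,w_0,w_1$ with
\[
 E(u_b)\equiv_A M_b\equiv_A E(w_b)\qquad(b=0,1).
\]
If $v(u_0)=v(u_1)$, then $v(E(u_0))=v(E(u_1))$, so $v(M_0)=v(M_1)$. The
argument for $w_0,w_1$ is the same.
\end{proof}

We now introduce a small language of \emph{conditions}:
\[
 \Theta::=\top\mid\alpha\prec\beta\mid\Theta\sqcap\Theta\mid
 \Theta\sqcup\Theta,
\]
where $\alpha,\beta$ are formulas. Under a valuation into $A$, the
comparison $\alpha\prec\beta$ holds \emph{weakly} if $\alpha$ and $\beta$
have different values. Under a classical valuation, it holds
\emph{strongly} if $\alpha$ is false and $\beta$ is true. In both readings,
$\top$ always holds, $\sqcap$ means ``and'', and $\sqcup$ means ``or''.
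Iterated $\sqcap$ and $\sqcup$ are written as balanced binary trees, and an
empty $\sqcap$ is $\top$.

Translate each condition into two formulas $T_0(\Theta),T_1(\Theta)$:
\begin{align*}
 T_0(\top)&=z,\qquad T_1(\top)=z',\\
 T_0(\alpha\prec\beta)&=\alpha,\qquad T_1(\alpha\prec\beta)=\beta,\\
 T_b(\Theta\sqcap\Theta')&=
   M_b\bigl(T_0(\Theta),T_1(\Theta),T_0(\Theta'),T_1(\Theta')\bigr),\\
 T_b(\Theta\sqcup\Theta')&=
   (z\land T_b(\Theta))\lor(z'\land T_b(\Theta')).
\end{align*}
Here $z,z'$ are \emph{auxiliary} propositions. Each subcondition has its
own, which are the same for $b=0$ and $b=1$ and occur in no comparison.

\begin{lemma}\label{l:tests}
Let $\Theta$ be a condition.
\begin{enumerate}
\item If $T_0(\Theta)$ and $T_1(\Theta)$ have different values under a
valuation into $A$, then $\Theta$ holds weakly.
\item Given a classical valuation, the auxiliary propositions can be set so
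that, for every subcondition $\Theta'$ that holds strongly, $T_0(\Theta')$
is false and $T_1(\Theta')$ is true.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are inductions. In (1), the base cases are immediate. If the
translations of $\Theta\sqcap\Theta'$ differ, then by Lemma~\ref{l:merge}
the translations of $\Theta$ differ and so do those of $\Theta'$. If the
translations of $\Theta\sqcup\Theta'$ differ, then at least one of these
two pairs differs.

For (2), make the propositions $z,z'$ of $\top$ false and true,
respectively. For $\Theta\sqcup\Theta'$, make $z$ true exactly when
$\Theta$ holds strongly, and give $z'$ the opposite value. If the
disjunction holds strongly, this selects a disjunct that does. The case of
$\sqcap$ is Lemma~\ref{l:merge}(2).
\end{proof}

We next use comparisons to read values as bits. Let $q=|A|$. A \emph{key}
$\kappa=(\rho_1,\dots,\rho_q;\omega_1,\dots,\omega_q)$ consists of $q$
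\emph{reference formulas} and $q$ bits. Define
\[
 [\alpha=1]_\kappa=\bigsqcap_{j:\,\omega_j=0}(\rho_j\prec\alpha),\qquad
 [\alpha=0]_\kappa=\bigsqcap_{j:\,\omega_j=1}(\alpha\prec\rho_j).
\]
Under a valuation $v$ into $A$, the key \emph{covers} $\alpha$ if
$v(\alpha)=v(\rho_j)$ for some $j$. It also determines a function
$g_\kappa:A\to\{0,1\}$: let $g_\kappa(a)=\omega_j$ for the least $j$ with
$v(\rho_j)=a$, and let $g_\kappa(a)=0$ if there is no such $j$. We call
$g_\kappa(v(\alpha))$ the \emph{reading} of $\alpha$ by $\kappa$. Under a
classical valuation, the key is \emph{accurate} if each $\omega_j$ is the
truth value of $\rho_j$. For a finite nonempty set $F$ of formulas, put
\[
 \nabla_F\kappa.\,\Theta(\kappa)=
 \bigsqcap_{\bar\rho\in F^q}\ \bigsqcup_{\bar\omega\in\{0,1\}^q}
 \Theta(\bar\rho;\bar\omega).
\]

\begin{lemma}\label{l:keys}
In (3) and (4), keys take their reference formulas from $F$.
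\begin{enumerate}
\item If $\kappa$ covers $\alpha$ and $[\alpha=b]_\kappa$ holds weakly,
then the reading of $\alpha$ by $\kappa$ is $b$.
\item If $\kappa$ is accurate and $\alpha$ has truth value $b$, then
$[\alpha=b]_\kappa$ holds strongly.
\item If $\nabla_F\kappa.\,\Theta(\kappa)$ holds weakly, then
$\Theta(\kappa)$ holds weakly for some key that covers every member of $F$.
\item If $\Theta(\kappa)$ holds strongly for every accurate key, then
$\nabla_F\kappa.\,\Theta(\kappa)$ holds strongly.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take the least $j$ with $v(\rho_j)=v(\alpha)$. If $\omega_j\ne b$,
then $[\alpha=b]_\kappa$ contains a comparison of these two formulas, which
fails. Part (2) is immediate from the definitions. For (3), the members of
$F$ take at most $q$ values, so some $\bar\rho\in F^q$ exhibits all of
them. For (4), choose the accurate $\bar\omega$ for each $\bar\rho$.
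\end{proof}

For a CNF $\gamma$, let $\gamma_\kappa$ be the condition obtained by
replacing each positive literal $x$ by $[x=1]_\kappa$, each negative
literal $\neg x$ by $[x=0]_\kappa$, and $\land,\lor$ by $\sqcap,\sqcup$.

\begin{lemma}\label{l:lattice}
A CNF $\gamma$ can be mapped in polynomial time to formulas $s_0,s_1$ over
$\{\land,\lor\}$, of depth $O(\log|\gamma|)$, with the following
properties. If $\gamma$ is unsatisfiable, then $s_0\equiv_A s_1$. If
$\gamma$ is satisfiable, then some classical valuation makes $s_0$ false
and $s_1$ true.
\end{lemma}
\begin{proof}
Let $F$ be the set of propositions of $\gamma$, let
$\Theta=\nabla_F\kappa.\,\gamma_\kappa$, and let $s_b=T_b(\Theta)$. Since
$q$ is fixed, $\Theta$ has polynomial size and logarithmic depth. The
translation multiplies depth by a constant that depends only on $A$. So
$s_0$ and $s_1$ have logarithmic depth, and can be written out as trees in
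polynomial time.

Suppose that they differ under a valuation into $A$. Then $\Theta$ holds
weakly, so $\gamma_\kappa$ holds weakly for some key covering $F$. By
Lemma~\ref{l:keys}(1), the readings of the propositions by this key satisfy
$\gamma$.

Conversely, under a classical valuation satisfying $\gamma$, the condition
$\gamma_\kappa$ holds strongly for every accurate key. Hence $\Theta$ holds
strongly, and Lemma~\ref{l:tests}(2) applies.
\end{proof}

We now allow arbitrary connectives.

\begin{lemma}\label{l:transfer}
Let $A,B$ be finite algebras for $\Omega$. Let $r_0,r_1\in B^k$, and let
$m,j$ be polynomial maps of $B$ such that $m(r_a,r_b)=r_{a\land b}$ and
$j(r_a,r_b)=r_{a\lor b}$. Fix a coordinate $d\le k$. A CNF $\gamma$ can be
mapped in polynomial time to formulas $\phi_0,\phi_1$ over $\Omega$ with
the following properties. If $\gamma$ is unsatisfiable, then
$\phi_0\equiv_A\phi_1$. If $\gamma$ is satisfiable, then some valuation
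into $B$ gives each $\phi_b$ the value $(r_b)_d$.
\end{lemma}
\begin{proof}
Let $\bar c\in B^\ell$ list the constants in $m$ and $j$. Replacing them by
new propositions $\bar p$ gives $k$-tuples of formulas
$\bar m(\bar p,\bar x,\bar y)$ and $\bar\jmath(\bar p,\bar x,\bar y)$. For
each $\bar a\in A^\ell$, let $A_{\bar a}$ be the algebra for
$\{\land,\lor\}$ on the set $A^k$ whose operations are
$\bar m(\bar a,\cdot,\cdot)$ and $\bar\jmath(\bar a,\cdot,\cdot)$. Apply
Lemma~\ref{l:lattice} to the finite algebra
$\prod_{\bar a}A_{\bar a}$, obtaining $s_0,s_1$.

Translate a formula $s$ over $\{\land,\lor\}$ to a $k$-tuple $s^*$ of
formulas over $\Omega$. Each proposition becomes its own tuple of $k$ new
propositions, and
\[
 (s\land t)^*=\bar m(\bar p,s^*,t^*),\qquad
 (s\lor t)^*=\bar\jmath(\bar p,s^*,t^*).
\]
Let $\phi_b$ be coordinate $d$ of $s_b^*$. It has logarithmic depth, and
hence polynomial size.

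If $\gamma$ is unsatisfiable, then $s_0$ and $s_1$ are equivalent in every
$A_{\bar a}$. Thus $\phi_0$ and $\phi_1$ agree in $A$ whatever values
$\bar p$ takes. If $\gamma$ is satisfiable, take the classical valuation
from Lemma~\ref{l:lattice}. Assign $\bar c$ to $\bar p$, and assign $r_b$
to $x^*$ when $x$ has truth value $b$. Then $s_0^*$ and $s_1^*$ have the
values $r_0$ and $r_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Post's [1941] classification, there are seven Boolean clones containing
both constants. Five of them consist entirely of conjunctions and
constants, of disjunctions and constants, or of affine functions. The other
two are the monotone functions and all functions. Since $\Omega$ is not
degenerate, $\land$ and $\lor$ are therefore polynomials of $\two$. Apply
Lemma~\ref{l:transfer} to the algebras $A\times\two$ and $\two$, with $k=1$
and $r_b=b$. This gives (1) and (2). If $\Vdash$ is sound and respects $A$,
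then $\gamma$ is unsatisfiable if and only if $\phi_1\Vdash\phi_0$.
\end{proof}

The next proof combines the use of partial algebras in word problems, which
goes back to Evans [1951], with a diagonalization in the style of Ladner
[1975].

\begin{proof}[Proof of Theorem~\ref{t:local}]
A \emph{partial algebra} is a finite nonempty set $P$ with a partial
operation for each connective. The algebra $P^\bot$ has one further value
$\bot$, which is returned when an argument is $\bot$ or the operation is
undefined. Say that $P$ \emph{obeys} a pair $(\alpha,\beta)$ of formulas if
they have equal values under every valuation into $P^\bot$ that gives
neither the value $\bot$.

We construct integers $1=N_0<N_1<\cdots$ and sets of pairs
$R_1,R_2,\dots$. Let $\cQ_m$ be the class of partial algebras obeying all
pairs in $R_1,\dots,R_m$. Once $N_{m+1}$ is chosen, let $R_{m+1}$ consist
of the pairs of formulas in $x_1,\dots,x_{m+1}$ that are equivalent in
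$P^\bot$ for every $P\in\cQ_m$ with $|P|\le N_{m+1}$. This is a congruence
with a finite quotient algebra $F_{m+1}$. Put $\cQ=\bigcap_m\cQ_m$. An
induction on the later stages shows that
\begin{equation}\label{e:persist}
 P\in\cQ_m\text{ and }|P|\le N_{m+1}\quad\text{imply}\quad P\in\cQ.
\end{equation}
Let $\approx_m$ be equivalence in all $P^\bot$ with $P\in\cQ_m$, and define
$\approx$ in the same way from $\cQ$.

\emph{Soundness and local finiteness.} By (\ref{e:persist}),
$\two\in\cQ$, so $\approx$ is sound. It is closed under substitution and
replacement because it is equivalence in a class of algebras. If
$P\in\cQ$, then under any one valuation into $P^\bot$ the formulas in
$x_1,\dots,x_m$ take at most $|F_m|+1$ values, since $P$ obeys $R_m$. Up to
isomorphism, there are finitely many algebras of at most this size with $m$
specified generators. Hence $\approx$ has finitely many classes on these
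formulas.

\emph{Deciding $\approx_m$.} Fix $m$. We can find a violation of $R_j$ in a
partial algebra $P$, for $j\le m$, in polynomial time. For each valuation
of $x_1,\dots,x_j$ into $P^\bot$, generate the subalgebra of
$P^\bot\times F_j$ from the pairs (value of $x_i$, class of $x_i$). Look
for two elements with the same second coordinate and distinct first
coordinates in $P$.

Given $\phi$, start with the partial algebra of its subformulas, in which
an operation is defined when its result is a subformula. Whenever some
$R_j$ with $j\le m$ is violated, identify the two offending values. Then
identify results of the same operation on the same arguments until the
operations are single-valued again. After at most $|\phi|$ identifications,
we obtain $P_\phi\in\cQ_m$ with $|P_\phi|\le|\phi|$. Let $v_\phi$ send each
proposition of $\phi$ to its class, and all others to $\bot$. Then
$v_\phi(\phi)\ne\bot$.

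Suppose that $P\in\cQ_m$ and that $v$ is a valuation into $P^\bot$ with
$v(\phi)\ne\bot$. Evaluation by $v$ maps the subformulas of $\phi$ into $P$
and preserves all defined operations. By induction it is compatible with
each identification, because $P$ obeys the $R_j$ and has single-valued
operations. So it induces a map $P_\phi\to P$ preserving defined
operations. It follows that $v_\phi(\psi)=v_\phi(\phi)$ implies
$v(\psi)=v(\phi)$. Therefore
\[
 \phi\approx_m\psi\quad\text{if and only if}\quad
 v_\phi(\psi)=v_\phi(\phi)\text{ and }v_\psi(\phi)=v_\psi(\psi).
\]
Thus $\approx_m$ is in P. Moreover, every inequivalence has a witness in
$\cQ_m$ of size at most $\max(|\phi|,|\psi|)$. By (\ref{e:persist}),
$\approx$ and $\approx_m$ agree on formulas of size at most $N_{m+1}$.

\emph{Choosing $N_{m+1}$.} Let $f_0,f_1,\dots$ effectively enumerate the
polynomial-time maps from CNFs to pairs of formulas, reading malformed
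outputs as $(x_1,x_2)$. Since $\mathrm{P}\ne\mathrm{NP}$, the map $f_m$
does not reduce unsatisfiability to $\approx_m$. Search for a CNF on which
it fails, and choose $N_{m+1}>N_m$ at least as large as both output
formulas. Then $f_m$ also fails to reduce unsatisfiability to $\approx$.
All stages are effective, and $\phi\approx\psi$ can be decided at any stage
with $N_{m+1}\ge\max(|\phi|,|\psi|)$.
\end{proof}

\section{Proofs for Section~\ref{s:algebras}}\label{a:algebras}

\begin{proof}[Proof of Theorem~\ref{t:algebra}]
Let $B_0,B_1,m,j$ be a simulation in $B$. The set $R=B_0\cup B_1$, with the
operations $m$ and $j$, is a finite algebra for $\{\land,\lor\}$. Sending
$B_b$ to $b$ is a homomorphism onto $\two$. Take $e,r_0,r_1$ from
Lemma~\ref{l:retract}. Since $e$ is built from $m$, $j$, and constant
tuples, it is the restriction of a polynomial map of $B$. The maps
$e\circ m$ and $e\circ j$ act on $\{r_0,r_1\}$ as conjunction and
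disjunction. Apply Lemma~\ref{l:transfer}, using a coordinate in which
$r_0$ and $r_1$ differ.

If $B$ lies in the variety generated by $A$, an identity that fails in $B$
also fails in $A$. The map is then a reduction from unsatisfiability to
identity checking in $A$. Membership in coNP follows by guessing a
valuation.
\end{proof}

\section{Proofs for Section~\ref{s:multi}}\label{a:multi}

We extend conditions by allowing two-agent formulas in comparisons and by
adding $\Diamond_i\Theta$. Conditions now hold weakly at states of
$A$-structures and strongly at states of classical structures. In either
reading, $\Diamond_i\Theta$ holds at $s$ if $\Theta$ holds at some
$s'\sim_i s$. With a new auxiliary proposition $z$, put
\[
 T_b(\Diamond_i\Theta)=K_i(z\lor T_b(\Theta)).
\]

\begin{lemma}\label{l:modal}
Lemma~\ref{l:tests} holds for the extended conditions at every state. In
part (2), one interpretation of the auxiliary propositions works at all
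states.
\end{lemma}
\begin{proof}
The earlier cases apply state by state. If $T_0(\Theta)$ and $T_1(\Theta)$
agree throughout a class of $\sim_i$, then so do $z\lor T_0(\Theta)$ and
$z\lor T_1(\Theta)$, and hence so do the translations of
$\Diamond_i\Theta$. This gives (1).

For (2), make $z$ false exactly at the states where $\Theta$ holds
strongly. By induction, $z\lor T_1(\Theta)$ is true everywhere, while
$z\lor T_0(\Theta)$ is false wherever $\Theta$ holds strongly. Applying
$K_i$ gives the required values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:multi}]
Every $A$-structure and every classical structure is a coordinate of an
$(A\times\two)$-structure in which all operations act coordinatewise. So we
may replace $A$ by $A\times\two$. It then suffices to map a quantified
Boolean formula $\Phi$, in polynomial time, to a condition $\Theta$ such
that
\begin{enumerate}
\item[(a)] if $\Theta$ holds weakly at a state of an $A$-structure, then
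$\Phi$ is true;
\item[(b)] if $\Phi$ is true, then $\Theta$ holds strongly at a state of a
classical structure.
\end{enumerate}
Indeed, by Lemma~\ref{l:modal}, $\Phi$ is then false if and only if
$T_1(\Theta)\Vdash T_0(\Theta)$, and falsity of quantified Boolean formulas
is PSPACE-complete.

Let $\Phi=\mathsf{Q}_1x_1\cdots\mathsf{Q}_nx_n\,\gamma$, where $\gamma$ is
a CNF. Call $\sigma\in\{0,1\}^k$ \emph{winning} if
$\mathsf{Q}_{k+1}x_{k+1}\cdots\mathsf{Q}_nx_n\,\gamma$ is true when
$x_1,\dots,x_k$ take the values $\sigma$. Let $a(k)$ be agent $1$ for even
$k$ and agent $2$ for odd $k$. Put $F=\{x_1,\dots,x_n\}$ and
$G_k=\{K_{a(k)}x:x\in F\}$. For $k<n$, let $\circ_k$ be $\sqcap$ if
$\mathsf{Q}_{k+1}$ is universal, and $\sqcup$ otherwise. In what follows,
$\kappa,\mu$ take their references from $F$, and $\lambda$ takes its
references from $G_k$. Define $\Theta_n(\kappa)=\gamma_\kappa$ and, for
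$k<n$,
\begin{align*}
 E_k(\kappa,\lambda)&=\bigsqcap_{i\le k}\ \bigsqcup_{b\in\{0,1\}}
   \bigl([x_i=b]_\kappa\sqcap[K_{a(k)}x_i=b]_\lambda\bigr),\\
 \Delta_{k,b}(\lambda)&=\Diamond_{a(k)}\nabla_F\mu.\,
   \bigl(E_k(\mu,\lambda)\sqcap[x_{k+1}=b]_\mu
         \sqcap\Theta_{k+1}(\mu)\bigr),\\
 \Theta_k(\kappa)&=\nabla_{G_k}\lambda.\,
   \bigl(E_k(\kappa,\lambda)\sqcap
         (\Delta_{k,0}(\lambda)\circ_k\Delta_{k,1}(\lambda))\bigr).
\end{align*}
Let $\Theta=\nabla_F\kappa.\,\Theta_0(\kappa)$. There are $(2n)^q$ keys of
each kind, so $\Theta$ has polynomially many distinct subconditions. The
translation adds a bounded number of nodes for each. Hence the graphs of
$T_0(\Theta)$ and $T_1(\Theta)$ can be built in polynomial time.

For (a), we prove the following by downward induction on $k$. If $\kappa$
covers $F$ at $s$ and $\Theta_k(\kappa)$ holds weakly at $s$, then the
string $\sigma$ of readings of $x_1,\dots,x_k$ by $\kappa$ at $s$ is
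winning.

For $k=n$, this follows from Lemma~\ref{l:keys}(1). For $k<n$, choose
$\lambda$ covering $G_k$ at $s$ for which the body of $\Theta_k(\kappa)$
holds. By $E_k(\kappa,\lambda)$, the readings of
$K_{a(k)}x_1,\dots,K_{a(k)}x_k$ by $\lambda$ also form $\sigma$. Every
member of $G_k$ is constant on the $\sim_{a(k)}$-class of $s$. So $\lambda$
covers $G_k$, and gives the same readings, throughout that class.

Suppose that $\Delta_{k,b}(\lambda)$ holds weakly at $s$. Then its body
holds weakly at some $s'$ in the class, for some $\mu$ covering $F$ at
$s'$. The first two conjuncts show that the readings of
$x_1,\dots,x_{k+1}$ by $\mu$ form $\sigma b$. The third conjunct and the
induction hypothesis show that $\sigma b$ is winning. This happens for both
values of $b$ if $\mathsf{Q}_{k+1}$ is universal, and for at least one
otherwise. Thus $\sigma$ is winning. The case $k=0$, with
Lemma~\ref{l:keys}(3), gives (a).

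For (b), take as states the binary strings of length at most $n$. Make
$x_i$ true at $\sigma$ if $i\le|\sigma|$ and $\sigma_i=1$. For
$|\sigma|=k<n$, make $\{\sigma,\sigma0,\sigma1\}$ a class of $\sim_{a(k)}$.
For each agent these sets are disjoint; let the remaining classes be
singletons.

We show by downward induction that $\Theta_k(\kappa)$ holds strongly at
every winning $\sigma$ of length $k$, for every $\kappa$ accurate at
$\sigma$. For $k=n$, this follows from Lemma~\ref{l:keys}(2). For $k<n$,
let $\lambda$ be accurate at $\sigma$, and hence at $\sigma0$ and
$\sigma1$. For $i\le k$, both $x_i$ and $K_{a(k)}x_i$ have the value
$\sigma_i$ at all three states. So $E_k(\kappa,\lambda)$ holds strongly at
$\sigma$. If $\sigma b$ is winning, then for every $\mu$ accurate at
$\sigma b$, all three conjuncts in the body of $\Delta_{k,b}(\lambda)$ hold
strongly there, the last by induction. By Lemma~\ref{l:keys}(4),
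$\Delta_{k,b}(\lambda)$ holds strongly at $\sigma$. Since $\sigma$ is
winning, the body of $\Theta_k(\kappa)$ holds strongly, and
Lemma~\ref{l:keys}(4) completes the induction. If $\Phi$ is true, the empty
string is winning, and $\Theta$ holds strongly there.
\end{proof}

\section{Proofs for Section~\ref{s:fo}}\label{a:fo}

We now allow first-order formulas in comparisons, and evaluate conditions
under assignments to the individual variables. We add $\Diamond_y\Theta$
and $\Box_y\Theta$, which hold if $\Theta$ holds for some value of $y$ and
for every value of $y$, respectively. Auxiliary propositions become atomic
formulas with new relation symbols. Their arguments are the free variables
of the subcondition concerned, or of $\Theta$ in the case of
$\Diamond_y\Theta$. Put
\[
 T_b(\Diamond_y\Theta)=\forall y\,(z\lor T_b(\Theta)),\qquad
 T_0(\Box_y\Theta)=J\land L,\qquad T_1(\Box_y\Theta)=J,
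\]
where $L=\exists y\,T_0(\Theta)$ and $J=\forall y\,(L\lor T_1(\Theta))$. A
condition without free variables is translated into two sentences.

\begin{lemma}\label{l:quantified}
If the quantifiers of $A$ absorb their instances, then Lemma~\ref{l:tests}
holds for these conditions under every assignment. In part (2), one
interpretation of the auxiliary symbols works for all assignments.
\end{lemma}
\begin{proof}
The case of $\Diamond_y$ is as in Lemma~\ref{l:modal}. Suppose that
$\Box_y\Theta$ does not hold weakly. By induction, $T_0(\Theta)$ and
$T_1(\Theta)$ have a common value $a$ for some value of $y$. Let $\ell$ be
the value of $L$, which does not depend on $y$. Absorption for $\exists$
gives $\ell\lor a=\ell$. So $\ell$ is among the values taken by
$L\lor T_1(\Theta)$ as $y$ varies. Absorption for $\forall$ now shows that
$J\land L$ and $J$ have equal values. This proves (1).

If $\Box_y\Theta$ holds strongly, then by induction $T_0(\Theta)$ is false
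and $T_1(\Theta)$ is true for every $y$. So $L$ is false and $J$ is true,
which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fo}]
As before, replace $A$ by $A\times\two$, applying the quantifiers to the
two projections of a set of values. Absorption is preserved. Let
\[
 \Phi=\mathsf{Q}_1y_1\cdots\mathsf{Q}_ry_r\,\gamma
\]
be a classical relational sentence without equality, where $\gamma$ is a
CNF in atoms $\alpha_1(\bar y),\dots,\alpha_n(\bar y)$. Satisfiability of
such sentences is undecidable, by the theorem of Church and Turing. Take
$q=|A|$ disjoint tuples $\bar y^1,\dots,\bar y^q$ of new variables, and put
$F=\{\alpha_i(\bar y^j):i\le n,\ j\le q\}$. Let $\mathsf{O}_i$ be
$\Box_{y_i}$ or $\Diamond_{y_i}$ according as $\mathsf{Q}_i$ is universal
or existential. Define
\[
 \Theta=\Box_{\bar y^1}\cdots\Box_{\bar y^q}\,
 \nabla_F\kappa.\,\mathsf{O}_1\cdots\mathsf{O}_r\,\gamma_\kappa ,
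\]
where a box over a tuple abbreviates a sequence of boxes.

Suppose that $\Theta$ holds weakly in an interpretation over $A$. Over all
assignments, the atoms $\alpha_i$ take at most $q$ values. Assign
$\bar y^1,\dots,\bar y^q$ so that members of $F$ exhibit all of them. By
Lemma~\ref{l:keys}(3), there is a key $\kappa$ covering $F$ for which
$\mathsf{O}_1\cdots\mathsf{O}_r\,\gamma_\kappa$ holds weakly. This key
covers each $\alpha_i(\bar y)$ under every assignment to $\bar y$, and
$g_\kappa$ does not depend on $\bar y$. Compose the interpretation of each
relation symbol with $g_\kappa$. In the resulting classical structure,
Lemma~\ref{l:keys}(1) shows that $\gamma$ is true under every assignment
for which $\gamma_\kappa$ holds weakly. Induction on the quantifier prefix
shows that this structure satisfies $\Phi$.

Conversely, take a classical model of $\Phi$. For every assignment to
$\bar y^1,\dots,\bar y^q$ and every accurate key, $\gamma_\kappa$ holds
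strongly wherever $\gamma$ is true. So $\Theta$ holds strongly.

By Lemma~\ref{l:quantified}, $\Phi$ is unsatisfiable if and only if
$T_1(\Theta)\Vdash T_0(\Theta)$. These two sentences are computable from
$\Phi$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Almeida, J., M.~V. Volkov, and S.~V. Goldberg (2009). Complexity of
the identity checking problem for finite semigroups. \emph{Journal of
Mathematical Sciences 158}, 605--614.

\item Belnap, N.~D. (1977). A useful four-valued logic. In \emph{Modern
Uses of Multiple-Valued Logic}. Reidel.

\item Beyersdorff, O., A.~Meier, M.~Thomas, and H.~Vollmer (2009). The
complexity of propositional implication. \emph{Information Processing
Letters 109}, 1071--1077.

\item Bloniarz, P.~A., H.~B. Hunt III, and D.~J. Rosenkrantz (1984).
Algebraic structures with hard equivalence and minimization problems.
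\emph{Journal of the ACM 31}, 879--904.

\item Burris, S. and J.~Lawrence (1993). The equivalence problem for finite
rings. \emph{Journal of Symbolic Computation 15}, 67--71.

\item Cadoli, M. and M.~Schaerf (1996). On the complexity of entailment in
propositional multivalued logics. \emph{Annals of Mathematics and
Artificial Intelligence 18}, 29--50.

\item D'Agostino, M. (2015). An informational view of classical logic.
\emph{Theoretical Computer Science 606}, 79--97.

\item Evans, T. (1951). The word problem for abstract algebras.
\emph{Journal of the London Mathematical Society 26}, 64--71.

\item Fagin, R., J.~Y. Halpern, and M.~Y. Vardi (1995). A nonstandard
approach to the logical omniscience problem. \emph{Artificial Intelligence
79}, 203--240.

\item Fitting, M. (1991). Many-valued modal logics. \emph{Fundamenta
Informaticae 15}, 235--254.

\item Halpern, J.~Y. and Y.~Moses (1992). A guide to completeness and
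complexity for modal logics of knowledge and belief. \emph{Artificial
Intelligence 54}, 319--379.

\item Halpern, J.~Y., Y.~Moses, and M.~Y. Vardi (1994). Algorithmic
knowledge. In \emph{Proc.\ TARK}, pp.\ 255--266.

\item Hobby, D. and R.~McKenzie (1988). \emph{The Structure of Finite
Algebras}. Contemporary Mathematics 76. American Mathematical Society.

\item Horv\'ath, G., J.~Lawrence, L.~M\'erai, and C.~Szab\'o (2007). The
complexity of the equivalence problem for nonsolvable groups.
\emph{Bulletin of the London Mathematical Society 39}, 433--438.

\item Hunt III, H.~B., D.~J. Rosenkrantz, and P.~A. Bloniarz (1987). On the
computational complexity of algebra on lattices. \emph{SIAM Journal on
Computing 16}, 129--148.

\item Idziak, P.~M., P.~Kawa{\l}ek, and J.~Krzaczkowski (2025). Nonuniform
deterministic finite automata over finite algebraic structures.
arXiv:2501.12260.

\item Idziak, P.~M. and J.~Krzaczkowski (2018). Satisfiability in
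multi-valued circuits. In \emph{Proc.\ LICS}. arXiv:1710.08163.

\item Konolige, K. (1986). \emph{A Deduction Model of Belief}. Morgan
Kaufmann.

\item Ladner, R.~E. (1975). On the structure of polynomial time
reducibility. \emph{Journal of the ACM 22}, 155--171.

\item Levesque, H.~J. (1984). A logic of implicit and explicit belief. In
\emph{Proc.\ AAAI}, pp.\ 198--202.

\item McAllester, D. (1993). Automatic recognition of tractability in
inference relations. \emph{Journal of the ACM 40}, 284--303.

\item Patel-Schneider, P.~F. (1990). A decidable first-order logic for
knowledge representation. \emph{Journal of Automated Reasoning 6},
361--388.

\item Post, E.~L. (1941). \emph{The Two-Valued Iterative Systems of
Mathematical Logic}. Princeton University Press.

\item Pucella, R. (2006). Deductive algorithmic knowledge. \emph{Journal of
Logic and Computation 16}, 287--309.

\item Whitman, P.~M. (1941). Free lattices. \emph{Annals of Mathematics
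42}, 325--330.
\end{list}

\end{document}
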